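\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\numberwithin{equation}{section}

\title{On the Admissibility of Minimum-Norm Interpolation:\\ A Sharp Threshold at $p=2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
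We study prediction from $n$ noisy linear observations with $p>n$ Gaussian features of unknown covariance $\Sigma$. For $3\le p\le n-2$, Stein and Baranchik showed that least squares is inadmissible: another estimator has smaller prediction risk at every parameter. We decide the same question for the minimum-norm interpolator $\hb=X^\dagger y$. When $p>2n$, it is \emph{admissible}, even if the noise level is known. Any predictor, linear or not, whose risk never exceeds that of $\hb$ coincides with it almost everywhere. The threshold is exact when the top $n+1$ eigenvalues of $\Sigma$ lie within a fixed factor $\kappa>1$ of each other. Over each such class, and for noise levels bounded away from zero, $\hb$ is admissible if and only if $p>2n$. Below the threshold we construct a dominating estimator that changes only the smallest singular direction of the design. The results hold for every $n$ and for every weighted Euclidean norm. The admissibility proof cancels label noise by signed mixtures over covariances with weak features. We also show that such features are needed: if the whole spectrum lies in a known compact subinterval of $(0,\infty)$, the noise level is known and $n\ge6$, then interpolation is inadmissible for every $p>n$.
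\end{abstract}

\section{Introduction}
We observe $n$ independent pairs from the Gaussian linear model
\[
y_i=x_i^\top\beta+\epsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\sigma^2),
\]
where the noise is independent of the features, and $\beta\in\R^p$ and $\Sigma\succ0$ are unknown. The task is to predict the label $y_0$ of a fresh input $x_0$. Write $X\in\R^{n\times p}$ and $y\in\R^n$ for the training data. The least squares estimator of smallest norm is
\begin{equation}\label{eq:mni}
\hb=X^\dagger y .
\end{equation}
For $p>n$ it interpolates the noisy labels, and it is the limit of gradient descent started at zero.

When $3\le p\le n-2$, the estimator \eqref{eq:mni} can be improved at no cost. A data-dependent multiple of it has smaller prediction risk for every $(\Sigma,\beta,\sigma)$ \cite{Ste60,Bar73}. This is the regression form of the James--Stein phenomenon \cite{JS61}. One might expect the same for $p>n$, where \eqref{eq:mni} fits all of the noise. However, the estimator is now biased, and shrinking it can hurt even to first order \cite{KLS20,TB23}. Its risk has been studied in detail \cite{BLLT20,HMRT22}, but to our knowledge the basic decision-theoretic question has not been answered:
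\begin{center}
\emph{Is there one learning rule that is never worse than minimum-norm interpolation, and sometimes better?}
\end{center}
Two aspects separate this question from existing comparisons between estimators.

\textbf{Exact comparison.} The competitor is a single function of the data. It cannot be tuned with knowledge of the parameters, and it may lose neither a constant factor nor a vanishing additive term.

\textbf{Unknown covariance and non-vanishing noise.} The loss depends on $\Sigma$, which cannot be estimated accurately from $n<p$ samples. We allow the competitor to know that the labels are noisy, and even to know $\sigma$, so interpolation cannot be defended by its performance on noiseless data.

Our contributions are the following.
\begin{itemize}
\item \textbf{Admissibility for $p>2n$.} In Section~\ref{sec:adm} we show that no such rule exists once $p>2n$. Thus every James--Stein factor, cross-validated ridge penalty or stopping rule that changes the predictions with positive probability is strictly worse than interpolation on some instance. We also give a quantitative version.
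\item \textbf{Uniform improvement for $p\le2n$.} In Section~\ref{sec:dom} we construct a dominating rule for $p\le 2n$. It works for all covariances whose top $n+1$ eigenvalues are within a given factor of each other. On each such class, the threshold is therefore exactly $p=2n$.
\item \textbf{Role of noise and weak features.} In Section~\ref{sec:role} we show that the threshold moves to $p=n+1$ if arbitrarily small noise is allowed. For $n\ge 6$ and known noise, it disappears if arbitrarily weak features are excluded.
\end{itemize}

\textbf{Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The density of $N(0,C)$ is $\phi_C$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants whose dependence is stated in each proof.

\section{Related Works}
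\textbf{Stein's Phenomenon in Regression.} The closest results are those of Stein \cite{Ste60} and Baranchik \cite{Bar73} for $p<n$. Brown \cite{Bro90} showed that averaging over a random design can create improvements that do not exist conditionally on the design. Our improvement also relies on this averaging. Dicker \cite{Dic12} studied multiples of \eqref{eq:mni} in high dimensions. For $p>n$ his multiplier uses the unknown signal-to-noise ratio, and his data-driven results require $p<n$. Ch\'etelat and Wells \cite{CW12} considered Stein estimation with $p>n$ for a normal mean, where the baseline estimator is unbiased.

\medskip\noindent\textbf{Interpolation and Regularization.} Risk bounds and asymptotics for \eqref{eq:mni} appear in \cite{BLLT20,HMRT22}, and other interpolators are compared in \cite{OR21}. Kobak, Lomond and Sanchez \cite{KLS20} observed that many weak features act like a ridge penalty, so that the best explicit penalty can be zero or negative; see also \cite{TB23}. Our admissibility proof uses weak features in a related way, but through an exact identity in fixed dimension.

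\medskip\noindent\textbf{Instance-wise Comparisons.} In the proportional limit, cross-validation tunes ridge regression consistently \cite{PWRT21}, and more general spectral filters can do better still \cite{LMS26,LGH26}. In finite samples, \cite{WBKLY26,KFBLW26} establish dominance relations among ridge regression, gradient descent and principal component regression, up to constant factors and with oracle tuning. These results assume bounded signal strength and permit some loss. They neither imply nor contradict admissibility in the classical sense.

\medskip\noindent\textbf{Proving Admissibility.} We follow Blyth's method of increasingly diffuse priors \cite{Bly51}; see also \cite{Bro71}. Its usual form stops at dimension two. The new ingredient is a recursion over priors that cancels the terms responsible for this limit.

\section{Setup and Assumptions}
Let $\theta=(\Sigma,\beta,\sigma)$ and $p>n\ge1$. A \emph{predictor} is any measurable real function $f(X,y,x_0)$, and its risk is
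\[
R(\theta,f)=\E_\theta\big(y_0-f(X,y,x_0)\big)^2 .
\]
The expectation includes the training data. By Jensen's inequality, randomized predictors need not be considered. The interpolating predictor is $f_0=x_0^\top\hb$.

\begin{defi}
A predictor $f$ dominates $f_0$ over a parameter set $\Theta$ if $R(\theta,f)\le R(\theta,f_0)$ for all $\theta\in\Theta$, with strict inequality for some $\theta$. If no predictor dominates $f_0$, then $f_0$ is admissible over $\Theta$.
\end{defi}

We use parameter sets $\Theta(\cC,\cS)=\cC\times\R^p\times\cS$, where $\cC$ is a set of covariances and $\cS\subset(0,\infty)$ is a nonempty set of noise levels. As in Stein's problem, $\beta$ is unrestricted. Our main covariance class is the following.

\begin{assumption}\label{ass:cov}
For a fixed $\kappa\in(1,\infty)$, the covariance belongs to
$\cC_\kappa=\{\Sigma\succ0:\ \lambda_1(\Sigma)\le\kappa\,\lambda_{n+1}(\Sigma)\}$.
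\end{assumption}

This says that there are more strong directions than samples. Neither the overall scale nor the remaining eigenvalues are bounded below. For example, every $\Sigma\succ0$ with effective rank $\tr(\Sigma)/\lambda_1(\Sigma)\ge n+1$ satisfies $\lambda_1\le(p-n)\lambda_{n+1}$.

We use two standard facts \cite{Mui82,ER05}.
\begin{itemize}
\item[\textbf{F1}] Let $k\le p$. In the coordinates of the singular value decomposition, Lebesgue measure on $\R^{k\times p}$ is a constant multiple of $\prod_i s_i^{p-k}\prod_{i<l}(s_i^2-s_l^2)\,ds$ times the invariant measures on the left and right singular frames.
\item[\textbf{F2}] If $Z\in\R^{n\times p}$ is standard Gaussian, then $\E\tr(ZZ^\top)^{-1}$ equals $n/(p-n-1)$ for $p\ge n+2$ and is infinite for $p=n+1$.
\end{itemize}
By F2, the risk of $f_0$ is finite at every $\theta$ if $p\ge n+2$, and infinite at every $\theta$ if $p=n+1$.

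\section{Admissibility for $p>2n$}\label{sec:adm}
Our first result shows that a predictor which never loses to interpolation must be interpolation.

\begin{theo}\label{thm:adm}
Let $p>2n$, $\kappa>1$ and $\sigma>0$. If $R(\theta,f)\le R(\theta,f_0)$ for all $\theta\in\Theta(\cC_\kappa,\{\sigma\})$, then $f=f_0$ Lebesgue almost everywhere. Consequently $f_0$ is admissible over $\Theta(\cC,\cS)$ for every $\cC\supseteq\cC_\kappa$ and every $\cS$. This includes the class of all positive definite covariances.
\end{theo}

For $p\ge 2n+2$ the conclusion is also stable. A rule that may lose a little must stay close to $f_0$.

\begin{coro}\label{cor:stable}
Let $p\ge2n+2$ and $\kappa>1$, and fix any $\theta_0=(\Sigma_0,\beta_0,\sigma)$. There is a constant $C=C(n,p,\kappa,\theta_0)$ with the following property. If $\delta\in(0,1]$ and $R(\theta,f)\le R(\theta,f_0)+\delta\sigma^2$ on $\Theta(\cC_\kappa,\{\sigma\})$, then
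\[
\E_{\theta_0}(f-f_0)^2\le C\,\delta^{\,1-n/(p-n-1)} .
\]
\end{coro}

\paragraph{Cancelling noise with weak features.} We outline the argument of Appendix~\ref{app:adm}. Take $\sigma=1$ and $\beta\sim N(0,\tau^2I)$ with $\tau$ large. Labels of constant size then have probability of order $\tau^{-n}$. Blyth's method succeeds if the average advantage of a dominating rule is $o(\tau^{-n})$. Comparison with the Bayes rule gives at best $O(\tau^{-2})$, which is not enough.

Without noise, $f_0$ would be exactly Bayes. We therefore expand the noiseless law of the training and test data around the noisy one. The $k$th term turns out to be a \emph{signed} mixture of noisy models, with weight of order $\tau^{-2k}$, whose covariances have $2k$ weak directions. For a dominating rule, the linear part of the advantage is nonnegative at every parameter. Its integral against a signed mixture is therefore controlled by its integral against a positive one, to which we apply the same expansion. The recursion continues as long as $n+1$ strong directions remain, and it yields the bound $O(\tau^{-(p-n-1)})$. This suffices for $p\ge2n+2$. A localization argument handles $p=2n+1$.

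\section{Uniform Improvement for $p\le2n$}\label{sec:dom}
We now show that the exponent $p-n-1$ corresponds to an achievable gain. Write $X=\sum_{i\le n}s_iu_iv_i^\top$ with $s_1>\dots>s_n>0$, and let $\tilde y_i=u_i^\top y$. For a data-dependent scalar $\psi$, define
\begin{equation}\label{eq:psi-est}
\hb_\psi=\hb-\psi\,\frac{\tilde y_n}{s_n}\,v_n,\qquad f_\psi=x_0^\top\hb_\psi .
\end{equation}

\begin{theo}\label{thm:dom}
Let $n+2\le p\le2n$, $\kappa>1$ and $\sigma_0>0$. For $M\ge M_0(n,p,\kappa)$, set
\begin{equation}\label{eq:psi}
\psi=\ind\{s_1\le2s_{n-1}\}\;\exp\Big(-\frac{\tilde y_n^2}{2\sigma_0^2}\Big)
\bigg(1-\frac{s_n^2}{s_{n-1}^2}\Big(2+\frac{M^2}{\sigma_0^2}\sum_{i<n}\tilde y_i^2\Big)\bigg)_+ .
\end{equation}
Then $R(\theta,f_\psi)<R(\theta,f_0)$ for every $\Sigma\in\cC_\kappa$, $\beta\in\R^p$ and $\sigma\ge\sigma_0$.
\end{theo}

The rule acts when the smallest singular value is so small, given the size of the other labels, that its coefficient is mostly noise. Combining Theorems~\ref{thm:adm} and~\ref{thm:dom} gives the exact threshold.

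\begin{coro}\label{cor:threshold}
Let $p>n\ge1$, $1<\kappa<\infty$ and $\inf\cS>0$. Then $f_0$ is admissible over $\Theta(\cC_\kappa,\cS)$ if and only if $p>2n$. For every fixed $H\succ0$, the same holds for the interpolator $\arg\min\{b^\top Hb:Xb=y\}$.
\end{coro}

\paragraph{Why twice the sample size.} The following heuristic explains the threshold. At signal strength $\tau$, the last coefficient is mostly noise when $s_n\lesssim1/\tau$. This event has probability of order $\tau^{-(p-n+1)}$, and removing the coefficient saves about $\tau^2$. The gain is thus of order $\tau^{-(p-n-1)}$. On the other hand, a strong signal produces labels of constant size with probability of order $\tau^{-n}$. Any correction meant for weak signals is then applied wrongly. The gain pays for these errors when $p-n-1<n$.

\section{Role of the Noise Level and of Weak Features}\label{sec:role}
Corollary~\ref{cor:threshold} excludes vanishing noise and allows vanishing eigenvalues. We examine each choice in turn.

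\subsection{Vanishing noise}
If the noise may be arbitrarily small, admissibility has a simple explanation: $f_0$ is Bayes in the noiseless limit. The next statement completes the classification over all sets $\cS$.

\begin{prop}\label{prop:small}
Let $p>n$, $\kappa>1$ and $\inf\cS=0$. Then $f_0$ is admissible over $\Theta(\cC_\kappa,\cS)$ if and only if $p\ge n+2$.
\end{prop}

\subsection{Well-conditioned covariances}
The priors behind Theorem~\ref{thm:adm} use eigenvalues that tend to zero. The next result shows that some degeneracy of this kind is unavoidable.

\begin{prop}\label{prop:well}
Let $n\ge6$, $p\ge n+2$, $\kappa\ge1$ and $\sigma>0$. There is a bounded $\psi$ such that $R(\theta,f_\psi)<R(\theta,f_0)$ for all $\theta=(\Sigma,\beta,\sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\beta\in\R^p$.
\end{prop}

\begin{remark}
The multiplier in Proposition~\ref{prop:well} changes sign, so it sometimes enlarges the last coefficient. The oscillation cancels the effect on the bias to high order and keeps a reduction in variance. For $p>2n\ge12$ and known noise, interpolation can thus be improved uniformly on every compact set of covariances, while no single rule improves it on all of them.
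\end{remark}

\section{Conclusion}
Minimum-norm interpolation of noisy labels is admissible whenever $p>2n$, and this threshold is exact under Assumption~\ref{ass:cov}. The results are statements about exact dominance over an unrestricted signal. We have not optimized the constants, and the improvements we construct may be very small. One case is not decided here: for $n+2\le p\le2n$ and noise bounded away from zero, our improvement depends on $\kappa$, and we do not know whether one rule works for all positive definite covariances. Non-Gaussian designs are another natural direction.

\begin{thebibliography}{WBKLY26}
\bibitem[Bar73]{Bar73} A.~J. Baranchik. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann. Statist.}, 1:312--321, 1973.
\bibitem[BLLT20]{BLLT20} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.
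\bibitem[Bly51]{Bly51} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.
\bibitem[Bro71]{Bro71} L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903, 1971.
\bibitem[Bro90]{Bro90} L.~D. Brown. An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.}, 18:471--493, 1990.
\bibitem[CW12]{CW12} D.~Ch\'etelat and M.~T. Wells. Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. \emph{Ann. Statist.}, 40:3137--3160, 2012.
\bibitem[Dic12]{Dic12} L.~Dicker. Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952, 2012.
\bibitem[ER05]{ER05} A.~Edelman and N.~R. Rao. Random matrix theory. \emph{Acta Numerica}, 14:233--297, 2005.
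\bibitem[HMRT22]{HMRT22} T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50:949--986, 2022.
\bibitem[JS61]{JS61} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1:361--379, 1961.
\bibitem[KFBLW26]{KFBLW26} J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee and J.~Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem[KLS20]{KLS20} D.~Kobak, J.~Lomond and B.~Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem[LGH26]{LGH26} T.~Lu, G.~J. Goodhill and H.~Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
\bibitem[LMS26]{LMS26} R.~Lecoiu, D.~Mukherjee and P.~Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
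\bibitem[Mui82]{Mui82} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[OR21]{OR21} E.~Oravkin and P.~Rebeschini. On optimal interpolation in linear regression. \emph{NeurIPS}, 2021.
\bibitem[PWRT21]{PWRT21} P.~Patil, Y.~Wei, A.~Rinaldo and R.~J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.
\bibitem[Ste60]{Ste60} C.~Stein. Multiple regression. In \emph{Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling}. Stanford University Press, 1960.
\bibitem[Ste81]{Ste81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem[TB23]{TB23} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[WBKLY26]{WBKLY26} J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee and B.~Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. \emph{COLT}, 2026. arXiv:2509.17251.
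\end{thebibliography}

\appendix

\section{Proofs omitted in Section~\ref{sec:adm}}\label{app:adm}

Dividing the labels by $\sigma$, we take $\sigma=1$. To prove both statements together, assume $R(\theta,f)\le R(\theta,f_0)+\delta$ on $\Theta(\cC_\kappa,\{1\})$, where $\delta\in[0,1]$. Put
\[
g=f-f_0,\qquad r=y_0-f_0,\qquad Q(\theta)=\E_\theta g^2,\qquad D(\theta)=\E_\theta[gr].
\]
Then $Q\le4R(\theta,f_0)+2\delta<\infty$. Since $R(\theta,f)-R(\theta,f_0)=Q-2D$, we have
\begin{equation}\label{eq:QD}
0\le Q\le2D+\delta\qquad\text{on }\Theta(\cC_\kappa,\{1\}).
\end{equation}

Let $m=n+1$. Append $x_0^\top$ to $X$ to form $W\in\R^{m\times p}$, and append $y_0$ to $y$ to form $z\in\R^m$. Put $K=WW^\top$ and $S=W^\top W$. Outside a null set, $K$ has eigenvalues $\mu_1>\dots>\mu_m>0$. For $\tau\ge1$, define
\begin{gather*}
\nu=\frac{p-n-1}{2},\qquad J=\lfloor\nu\rfloor,\qquad \eta=\tau^{-2},\qquad U=(I+\tau^2K)^{-1},\\
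u=\|U\|=\frac1{1+\tau^2\mu_m},\qquad w=\frac{\eta}{\det(K+\eta I)}=\frac{\tau^{2n}}{\det(I+\tau^2K)} .
\end{gather*}
Fix $b>0$ and let $\cA=\{A=A^\top:\ bI\prec A\prec\kappa bI\}$. Constants in this appendix may depend on $n,p,\kappa,b$, but not on $\tau$, $\delta$ or $f$.

\subsection{A family of priors}
Let $0\le j\le J$, $A\in\cA$ and $B\in\R^{p\times2j}$. Then
\begin{equation}\label{eq:inclass}
\Sigma=(A+BB^\top)^{-1}\in\cC_\kappa .
\end{equation}
Indeed, $\lambda_1(\Sigma)\le1/b$. The quadratic form of $\Sigma^{-1}$ is at most $\kappa b|\cdot|^2$ on $\ker B^\top$, which has dimension at least $p-2J\ge n+1$. Hence $\lambda_{n+1}(\Sigma)\ge1/(\kappa b)$.

For integrable, possibly signed functions $\rho$ on $\cA$ and $h$ on $\R^p$, let $\pi[\rho,j,h]$ be the image under $(A,B,\beta)\mapsto(\Sigma,\beta,1)$ of the finite signed measure
\[
\tau^{2nj}(2\pi)^{mp/2}\det(\Sigma)^{m/2}\,\rho(A)\,\phi_{\tau^2I}(B)\,h(\beta)\,dA\,dB\,d\beta .
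\]
The determinant cancels the normalization of the Gaussian design. Each column of $B$ integrates to $\det(I+\tau^2K)^{-1/2}$. So the resulting mixture density of $(W,z)$ is
\begin{equation}\label{eq:mixture}
\hat\rho(S)\,w^j\int\phi_I(z-W\beta)h(\beta)\,d\beta,\qquad\text{where }\ \hat\rho(S)=\int e^{-\tr(AS)/2}\rho(A)\,dA .
\end{equation}

Choose smooth, compactly supported $\rho_0,\dots,\rho_J:\cA\to[0,1]$ such that $\rho_0\not\equiv0$ and $\rho_{j+1}=1$ on the support of $\rho_j$. Let $h_j=\phi_{(j+1)\tau^2I}$ and $\pi_j=\pi[\rho_j,j,h_j]$. The positive measure $\pi_j$ has mixture density $\hat\rho_jw^jF_j$, where $F_j(z)=\phi_{(j+1)\tau^2K+I}(z)$.

We have $\hat\rho_j(S)\lesssim e^{-b\tr(K)/2}$ and $w\le\tau^{2n}$. For fixed $\tau$, the mixture is therefore bounded by a multiple of a model with isotropic design and Gaussian $\beta$. By F2, $\int R(\theta,f_0)\,d\pi_j<\infty$. Thus $g^2$ and $|gr|$ are integrable under each mixture, which justifies the uses of Fubini's theorem below.

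We also need a bound that is uniform in $\tau$. For $\Psi(K)\ge0$, let $\bar\Psi(\mu)$ be its average over uniformly random eigenvectors. By F1, the eigenvalues have weight $\prod_i\mu_i^{\nu-1/2}\prod_{i<l}(\mu_i-\mu_l)$ under $dW$. The second product is at most $\prod_{i<m}\mu_i(1+\mu_i)^m$. Moreover $w\le u\prod_{i<m}\mu_i^{-1}$ and $j\le\nu$. Absorbing polynomial growth into the exponential gives
\begin{equation}\label{eq:eig}
\int\hat\rho_jw^j\,\Psi\,dW\lesssim\int\bar\Psi(\mu)\,u^j\mu_m^{\nu-1/2}\prod_{i<m}\mu_i^{1/2}\prod_{i\le m}e^{-b\mu_i/3}\,d\mu .
\end{equation}
Taking $\Psi=1$ shows that $\pi_j$ has total mass $\lesssim1$.

\subsection{Removing the noise}
Consider the path of covariances
\[
C_j(\zeta)=(j+1)\tau^2K+(1-\zeta)(I-\zeta U)^{-1}.
\]
At $\zeta=0$ it gives the density $F_j$. At $\zeta=1$ it gives the noiseless density $F_j^\circ=\phi_{(j+1)\tau^2K}$. Let $F_{j,k}(z)$ be the coefficient of $\zeta^k$ in the Taylor series of $\phi_{C_j(\zeta)}(z)$ at zero. Define the remainder $\Delta_j$ by
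\begin{equation}\label{eq:taylor}
F_j^\circ=F_j+\sum_{k=1}^{J-j}F_{j,k}+\Delta_j .
\end{equation}

\begin{lemm}\label{lem:cancel}
For $1\le k\le J-j$, the function $\hat\rho_jw^jF_{j,k}$ is the mixture density of a signed measure $\pi_{j,k}$ with $|\pi_{j,k}|\lesssim\pi_{j+k}$.
\end{lemm}

\begin{proof}
Since $U^{l-1}-U^l=\tau^2KU^l$, we have
\[
C_j(\zeta)=C_j(0)-\tau^2\sum_{l\ge1}\zeta^lKU^l .
\]
Also $U=w\adj(K+\eta I)$. By the Cayley--Hamilton theorem, $\adj(K+\eta I)=\sum_{i=0}^{m-1}c_iK^i$, where each $c_i$ is a polynomial in $\eta$ and the traces $\tr K^l=\tr S^l$, $l\ge1$. Put $P=\sum_ic_iS^i$. Its entries are polynomials in $(S,\eta)$. The identity $K^{i+1}=WS^iW^\top$ gives $KU^l=w^l\,WP^lW^\top$.

Let $t\in\R^m$ be the Fourier variable for $z$, and put $v=\tau W^\top t$. The Fourier transform of $\phi_{C_j(\zeta)}$ is that of $F_j$ multiplied by
\[
\exp\Big(\frac12\sum_{l\ge1}(\zeta w)^l\,v^\top P^lv\Big).
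\]
Hence the transform of $F_{j,k}$ is that of $F_j$ multiplied by $w^kq_k(S,\eta,v)$. Here $q_k$ is a real polynomial, even in $v$, whose coefficients depend only on $n,p,k$.

Consider one monomial of $q_k$ and its effect on \eqref{eq:mixture}.
\begin{itemize}
\item A factor $v^\alpha$ with $|\alpha|$ even replaces $h_j$ by $\pm\tau^{|\alpha|}\partial^\alpha h_j$. This is a polynomial in $\beta/\tau$ times $h_j$, so its absolute value is $\lesssim h_{j+k}$.
\item A monomial in $S$ replaces $\rho_j$ by a constant multiple of one of its derivatives, by integration by parts in $A$. Its absolute value is $\lesssim\rho_{j+k}$.
\item The factor $w^k$ replaces the index $j$ by $j+k$. Powers of $\eta$ are at most one.
\end{itemize}
Each monomial thus gives a measure $\pi[\rho,j+k,h]$ with $|\rho|\lesssim\rho_{j+k}$ and $|h|\lesssim h_{j+k}$. Summing the finitely many monomials proves the lemma.
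\end{proof}

\begin{lemm}\label{lem:rem}
For any event $\cB$ defined by the eigenvalues of $K$,
\begin{equation}\label{eq:T}
T_j(\cB):=\int_\cB\hat\rho_jw^j\,\frac{r^2\Delta_j^2}{F_j}\,dz\,dW
\lesssim\int_\cB\frac{\mu_m^{\nu-1}}{(1+\tau^2\mu_m)^{J+1}}\prod_{i<m}\frac{e^{-b\mu_i/4}}{\sqrt{\mu_i}}\,d\mu .
\end{equation}
In particular, the integral $T_j$ over the whole space satisfies $T_j\lesssim\tau^{-2\nu}$.
\end{lemm}

\begin{proof}
Fix $W$ and work in an eigenbasis of $K$. Let $u_i$ and $c_i(\zeta)$ be the eigenvalues of $U$ and $C_j(\zeta)$. Write $c_i(\zeta)=c_i(0)(1-e_i)$, so that
\[
e_i=\frac{\zeta(1-u_i)}{(1-\zeta u_i)\,c_i(0)} .
\]
Since $1/c_i(0)\le u_i\le u$, we have $|e_i|\le1/19$ for all complex $|\zeta|\le1/(20u)$. Put $x=C_j(0)^{-1/2}z$. On this disc the ratio
\[
\frac{\phi_{C_j(\zeta)}(z)}{F_j(z)}=\prod_i(1-e_i)^{-1/2}\exp\Big(-\frac{e_ix_i^2}{2(1-e_i)}\Big)
\]
is analytic, with modulus $\lesssim e^{|x|^2/36}$. Cauchy's estimate gives $|F_{j,k}|\lesssim(20u)^ke^{|x|^2/36}F_j$, uniformly in $k$. If $u\le1/40$, we sum the tail of the series at $\zeta=1$. If $u>1/40$, we bound the terms of \eqref{eq:taylor} separately. In both cases,
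\begin{equation}\label{eq:Delta}
|\Delta_j|\lesssim u^{J-j+1}\big(e^{|x|^2/36}F_j+F_j^\circ\big).
\end{equation}

Put $d=1/(K^{-1})_{mm}$. Block inversion gives $r=d\,(K^{-1}z)_m$. Since $(K^{-2})_{mm}\le1/(d\mu_m)$,
\[
\int r^2F_j\,dz\lesssim d\Big(\tau^2+\frac1{\mu_m}\Big)=\frac{d}{u\mu_m},\qquad\int r^2F_j^\circ\,dz\lesssim d\tau^2 .
\]
Multiplying $F_j$ by $e^{|x|^2/18}$ changes its mass and covariance only by constant factors. As $C_j(1)\preceq C_j(0)$, we also have
\[
\sup_z\frac{F_j^\circ}{F_j}=\Big(\frac{\det C_j(0)}{\det C_j(1)}\Big)^{1/2}\le\Big(1+\frac\eta{\mu_m}\Big)\prod_{i<m}\Big(1+\frac1{\mu_i}\Big).
\]
Together with \eqref{eq:Delta}, these bounds give
\begin{equation}\label{eq:cond}
\int\frac{r^2\Delta_j^2}{F_j}\,dz\lesssim u^{2(J-j)+1}\,\frac d{\mu_m}\prod_{i<m}\Big(1+\frac1{\mu_i}\Big).
\end{equation}

For uniformly random eigenvectors, $d=(\sum_io_i^2/\mu_i)^{-1}\le\min(\mu_1,\mu_m/o_m^2)$, where $o$ is uniform on the unit sphere of $\R^m$. Since $\Pr(|o_m|\le t)\lesssim t$,
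\[
\bar d\lesssim\int_0^{\mu_1}\sqrt{\mu_m/t}\;dt=2\sqrt{\mu_1\mu_m}.
\]
Insert this and \eqref{eq:cond} into \eqref{eq:eig}, and use $u^{2J-j+1}\le u^{J+1}$. This proves \eqref{eq:T}. Finally, $0<\nu<J+1$, so the integral over $\mu_m\in(0,\infty)$ equals a finite constant times $\tau^{-2\nu}$.
\end{proof}

\subsection{The recursion}
Define
\[
Q_j=\int Q\,d\pi_j,\qquad\Lambda_j=\int(2D+\delta)\,d\pi_j,\qquad E_j=\int\hat\rho_jw^j\,|gr\Delta_j|\,dz\,dW .
\]
By Cauchy--Schwarz, $E_j\le\sqrt{Q_jT_j}<\infty$.

Under $F_j^\circ$, the conditional mean of $y_0$ given $(W,y)$ is $x_0^\top X^\top(XX^\top)^{-1}y=f_0$. Since $g$ depends only on $(W,y)$,
\[
\int\hat\rho_jw^j\,gr\,F_j^\circ\,dz\,dW=0 .
\]
This integral converges absolutely by \eqref{eq:taylor}, Lemma~\ref{lem:cancel} and $E_j<\infty$. Substituting \eqref{eq:taylor} gives
\[
\int D\,d\pi_j\le\sum_{k=1}^{J-j}\int|D|\,d|\pi_{j,k}|+E_j .
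\]
By \eqref{eq:QD}, $2|D|\le(2D+\delta)+\delta$. The measures $\pi_j$ have bounded mass, so Lemma~\ref{lem:cancel} yields
\[
Q_j\le\Lambda_j\lesssim\delta+E_j+\sum_{i=j+1}^J\Lambda_i .
\]
Backward induction from $j=J$ gives
\begin{equation}\label{eq:rec}
\sum_jQ_j\lesssim\delta+\sum_jE_j .
\end{equation}
Each $Q_j$ is finite, and $E_j\lesssim\tau^{-\nu}\sqrt{Q_j}$ by Lemma~\ref{lem:rem}. Therefore
\begin{equation}\label{eq:main}
\sum_jQ_j\lesssim\delta+\tau^{-(p-n-1)} .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:stable}}
Given $\theta_0$, choose $b$ so that $2\kappa bI\preceq\Sigma_0^{-1}$. Constants may now also depend on $\theta_0$. Integrating out $y_0$, we have
\begin{equation}\label{eq:Q0}
Q_0=\int g^2\,\hat\rho_0(S)\,\phi_{\tau^2XX^\top+I}(y)\,dy\,dW .
\end{equation}
Here $\hat\rho_0(S)\gtrsim e^{-\kappa b\tr(S)/2}$ and $\tau^n\phi_{\tau^2XX^\top+I}\ge\phi_{XX^\top+I}$. In addition,
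\[
y^\top(XX^\top+I)^{-1}y=\min_v\{|y-Xv|^2+|v|^2\}\le|y-X\beta_0|^2+|\beta_0|^2 .
\]
So the density of $(W,y)$ under $\theta_0$, divided by $\tau^n\hat\rho_0\phi_{\tau^2XX^\top+I}$, is at most a constant times $\det(XX^\top+I)^{1/2}e^{-\kappa b\tr(S)/2}$. This function is bounded. By \eqref{eq:main},
\begin{equation}\label{eq:local}
Q(\theta_0)\lesssim\tau^nQ_0\lesssim\tau^n\delta+\tau^{2n+1-p}.
\end{equation}
The choice $\tau=\delta^{-1/(p-n-1)}$ proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:adm}}
Let $\delta=0$, and fix $\theta_0$ and $b$ as above. The data have a positive density under $\theta_0$. By the first inequality in \eqref{eq:local}, it suffices to show that $\tau^nQ_0\to0$ as $\tau\to\infty$. For $p\ge2n+2$ this follows from \eqref{eq:main}.

Now let $p=2n+1$, so that $2\nu=n$. Then $\tau^nQ_j$ and $\tau^nT_j$ are bounded. Fatou's lemma applied to \eqref{eq:Q0} gives
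\begin{equation}\label{eq:finite}
\int g^2\,\hat\rho_0(S)\det(XX^\top)^{-1/2}\,dy\,dW<\infty .
\end{equation}
For $t>0$ and $L>1$, let $\cB=\{\mu_m<t,\ L^{-1}\le\mu_{m-1}\le\mu_1\le L\}$. Let $Q_j(\cB)$ be the part of $Q_j$ coming from $\cB$. Cauchy--Schwarz on $\cB$ and on its complement gives
\begin{equation}\label{eq:split}
\tau^nE_j\lesssim\sqrt{\tau^nQ_j(\cB)}+\sqrt{\tau^nT_j(\cB^c)} .
\end{equation}

On $\cB$ we have $w\le L^n$ and $\hat\rho_j\le C_L\hat\rho_0$. Moreover $\tau^n\phi_{(j+1)\tau^2XX^\top+I}\le\det(XX^\top)^{-1/2}$. Hence $\tau^nQ_j(\cB)$ is at most $C'_L$ times the part of \eqref{eq:finite} coming from $\{\mu_m<t\}$. For fixed $L$, this tends to zero as $t\to0$, uniformly in $\tau$.

For the second term, substitute $x=\tau^2\mu_m$ in \eqref{eq:T}. This gives
\[
\tau^nT_j(\cB^c)\lesssim\int_{\tau^2t}^\infty\frac{x^{\nu-1}}{(1+x)^{J+1}}\,dx+\int_{(0,\infty)\setminus[L^{-1},L]}\frac{e^{-b\mu/4}}{\sqrt\mu}\,d\mu .
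\]
In \eqref{eq:split}, let $\tau\to\infty$, then $t\to0$, and then $L\to\infty$. We obtain $\tau^nE_j\to0$ for every $j$. By \eqref{eq:rec}, $\tau^nQ_0\to0$.

Thus $f=f_0$ almost everywhere. The two predictors then have the same risk at every parameter, which gives admissibility over each larger set. \qed

\section{Proofs omitted in Section~\ref{sec:dom}}

\subsection{Isolating the smallest singular direction}\label{app:svd}
Let $n\ge2$, $p\ge n+2$ and $\sigma=1$. Let $\psi$ be a bounded function of the singular values, of $\tilde y_n^2$ and of $\sum_{i<n}\tilde y_i^2$. Put
\[
s=s_n,\qquad\xi=s_nv_n,\qquad e=\beta-\sum_{i<n}\tilde y_iv_i/s_i .
\]
Then $\hb_\psi-\beta=(1-\psi)\tilde y_n\xi/s^2-e$, and so
\begin{equation}\label{eq:diff}
R(\theta,f_0)-R(\theta,f_\psi)=\E\bigg[(2\psi-\psi^2)\frac{\tilde y_n^2\|\xi\|_\Sigma^2}{s^4}-2\psi\,\frac{\tilde y_n\,\xi^\top\Sigma e}{s^2}\bigg].
\end{equation}
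Both terms are integrable by F2.

The integrand and the law of $(X,\epsilon)$ are invariant under left multiplication by an orthogonal matrix. We may therefore replace the left singular frame by $\operatorname{diag}(O,1)$, where $O$ is a uniformly random orthogonal matrix of size $n-1$. Then $X$ consists of a block $X_1\in\R^{(n-1)\times p}$ and a last row $\xi^\top$, with $\xi\in N:=\ker X_1$. Write $\epsilon=(\epsilon',\epsilon_n)$, which is standard Gaussian and independent of $(X_1,\xi)$. Let $T=s_{n-1}$ be the smallest singular value of $X_1$, and let $y'=X_1\beta+\epsilon'$. In these coordinates,
\[
\sum_{i<n}\tilde y_i^2=|y'|^2,\qquad\tilde y_n=\beta^\top\xi+\epsilon_n,\qquad e=\beta-X_1^\dagger y' .
\]

The law of $(X_1,\epsilon',\xi)$ is a positive multiple of
\begin{equation}\label{eq:law}
\ind\{s<T\}\det(X_1X_1^\top-s^2I)\,e^{-\xi^\top\Sigma^{-1}\xi/2}\,d\mathfrak m,
\end{equation}
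where $\mathfrak m$ has the two descriptions
\begin{equation}\label{eq:two}
d\mathfrak m=\det(X_1X_1^\top)^{-1/2}\,\mathsf P(dX_1,d\epsilon')\,d_N\xi
=c_{n,p}\,\|\xi\|_\Sigma^{1-n}\,d\xi\;\mathsf P_\xi(dX_1,d\epsilon').
\end{equation}
Here $d_N\xi$ is Lebesgue measure on $N$. Under $\mathsf P$, the rows of $X_1$ are independent $N(0,\Sigma)$ vectors and $\epsilon'$ is an independent standard Gaussian vector. The law $\mathsf P_\xi$ is $\mathsf P$ conditioned on $X_1\xi=0$.

To verify these formulas, apply F1 to $X$. The factors $s_i^2-s^2$ form the determinant in \eqref{eq:law}. What remains is
\[
s^{p-n}\prod_{i<n}s_i^{p-n}\prod_{i<l<n}(s_i^2-s_l^2).
\]
By F1 for $X_1$ and polar coordinates for $\xi$, this is also, up to constants, the weight of $\det(X_1X_1^\top)^{-1/2}dX_1\,d_N\xi$. It is likewise the weight of $|\xi|^{1-n}d\xi$ times Lebesgue measure on matrices with rows in $\xi^\perp$. Finally, the integral of $\phi_\Sigma$ over $\xi^\perp$ is $|\xi|/(\sqrt{2\pi}\,\|\xi\|_\Sigma)$, which gives the second form in \eqref{eq:two}.

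\subsection{Proof of Theorem~\ref{thm:dom}}
Constants in this proof depend only on $n,p,\kappa$.

\paragraph{Step 1: reduction to two integrals.} Rescale the features and labels so that $\lambda_1(\Sigma)=1$ and $\sigma=1$. The exponential in \eqref{eq:psi} becomes $e^{-\alpha\tilde y_n^2/2}$, where $\alpha\ge1$ is the original value of $\sigma^2/\sigma_0^2$. The coefficient $M^2/\sigma_0^2$ becomes $M^2\alpha$. Since $M\sqrt\alpha\ge M$, we rename it $M$ and prove the claim for all large $M$, uniformly in $\alpha\ge1$. Define
\begin{gather*}
\tau^2=1+\|\beta\|_\Sigma^2,\qquad\bar\alpha=\frac\alpha{1+\alpha}\in[\tfrac12,1),\qquad\Omega=\Sigma^{-1}+\bar\alpha\beta\beta^\top,\qquad\gamma(\xi)=e^{-\xi^\top\Omega\xi/2},\\
\omega(s)=\ind\{\|X_1\|\le2T\}\Big(1-\frac{s^2}{T^2}\big(2+M^2|y'|^2\big)\Big)_+\det(X_1X_1^\top-s^2I).
\end{gather*}
The function $\omega$ vanishes for $s\ge T/\sqrt2$, so the indicator in \eqref{eq:law} can be dropped. For $Y\sim N(t,1)$, direct integration gives
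\[
\E\big[Ye^{-\alpha Y^2/2}\big]=\frac{t\,e^{-\bar\alpha t^2/2}}{(1+\alpha)^{3/2}},\qquad
\E\big[Y^2e^{-\alpha Y^2/2}\big]\ge\frac{e^{-\bar\alpha t^2/2}}{(1+\alpha)^{3/2}} .
\]
Since $0\le\psi\le1$, we have $2\psi-\psi^2\ge\psi$. After integrating out $\epsilon_n$, the difference \eqref{eq:diff} is at least a positive multiple of $I_1-2I_2$, where
\[
I_1=\int\gamma\,\omega\,\frac{\|\xi\|_\Sigma^2}{s^4}\,d\mathfrak m,\qquad
I_2=\int\gamma\,\omega\,\frac{(\beta^\top\xi)(\xi^\top\Sigma e)}{s^2}\,d\mathfrak m .
\]
We will compare both integrals with the quantities
\[
V(\ell)=\prod_{i=1}^p\min\big(\ell,\lambda_i(\Omega)^{-1/2}\big),\qquad
k(\ell)=\min\big(1,(M\tau\ell)^{1-n}\big),\qquad
G_i=\ell_i^{-n-1}k(\ell_i)V(\ell_i),
\]
where $\ell_i=2^i/\tau$ for $i\in\mathbb Z$.

\paragraph{Step 2: Gaussian volumes.} Comparing balls with cubes in an eigenbasis of $\Omega$ shows that, for fixed $c,t>0$,
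\begin{equation}\label{eq:vol}
\int_{|\xi|\le c\ell}\gamma^t\,d\xi\asymp V(\ell).
\end{equation}
Let $\cF$ be an $n$-dimensional subspace orthogonal to $\beta$ inside the span of the top $n+1$ eigenvectors of $\Sigma$. Let $\Pi$ be the orthogonal projection onto $\cF$. Assumption~\ref{ass:cov} gives
\begin{equation}\label{eq:F}
\|\xi-t\beta\|_\Sigma\ge\kappa^{-1/2}|\Pi\xi|\quad(t\in\R),\qquad x^\top\Omega x\le\kappa|x|^2\quad(x\in\cF).
\end{equation}
We claim that
\begin{equation}\label{eq:sing}
\int_{|\xi|\le\ell}\gamma^{1/2}|\Pi\xi|^{1-n}\,d\xi\lesssim\min(1,\ell)^{1-n}\,V(\ell).
\end{equation}
Put $\ell'=\min(1,\ell)$. The region $|\Pi\xi|\ge\ell'$ is covered by \eqref{eq:vol}. In the remaining region, \eqref{eq:F} gives $\gamma(\xi)^{1/2}\le e^\kappa\gamma(\xi-\Pi\xi+x)^{1/4}$ for every $x\in\cF$ with $|x|\le\ell'$. Average this inequality over such $x$. The integral of $|\Pi\xi|^{1-n}$ over the ball of radius $\ell'$ in $\cF$ is a constant times $\ell'$. So this region contributes at most a constant times $(\ell')^{1-n}\int_{|\xi|\le2\ell}\gamma^{1/4}d\xi$. This proves \eqref{eq:sing}.

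\paragraph{Step 3: the other labels.} Under $\mathsf P_\xi$, the rows of $(X_1\Sigma^{-1/2},\epsilon')$ are independent standard Gaussian vectors in the hyperplane orthogonal to $(\Sigma^{1/2}\xi,0)$. Thus $y'=\tau_\xi Z$ with $Z\sim N(0,I_{n-1})$ and
\[
\tau_\xi^2=1+\|\beta\|_\Sigma^2\,\frac{\min_t\|\xi-t\beta\|_\Sigma^2}{\|\xi\|_\Sigma^2}.
\]
By \eqref{eq:F},
\begin{equation}\label{eq:tauxi}
\frac{|\Pi\xi|}{\sqrt\kappa\,\|\xi\|_\Sigma}\,\tau\le\tau_\xi\le\tau .
\end{equation}
Let $\Gamma^2=1+\|X_1\Sigma^{-1/2}\|_F^2+|\epsilon'|^2$, so that $T\le\Gamma$. We can write $\Gamma^2=|Z|^2+\Gamma_0^2$, where $\Gamma_0^2-1$ is a chi-squared variable independent of $Z$. If $t\ge2$ and $t|Z|\le\Gamma$, then $|Z|\le2\Gamma_0/t$ and $\Gamma\le2\Gamma_0$. Hence, for all $t>0$,
\begin{equation}\label{eq:up}
\E_\xi\big[\Gamma^{3n-3}\ind\{t|Z|\le\Gamma\}\big]\lesssim\min(1,t^{1-n}).
\end{equation}

We also have, whenever $|Z|\le1/4$,
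\begin{equation}\label{eq:low}
\mathsf P_\xi\big(1<T\le\|X_1\|<2\ \big|\ Z\big)\gtrsim1 .
\end{equation}
Indeed, given such a $Z$, the matrix $X_1$ is Gaussian with independent rows, and its mean has norm at most $1/4$. The common row covariance $\Sigma'$ is $\Sigma$ minus a positive semidefinite matrix of rank at most two. So $0\preceq\Sigma'\preceq I$ and $\lambda_{n-1}(\Sigma')\ge1/\kappa$. The support contains the mean plus $3/2$ times a matrix with orthonormal rows, and this point lies in the open event in \eqref{eq:low}. The probability of the event is thus positive and lower semicontinuous on a compact set of means and covariances. It therefore has a positive minimum.

\paragraph{Step 4: lower bound on $I_1$.} Let $s\le1/2$. If $1<T\le\|X_1\|<2$ and $|y'|\le1/(2Ms)$, then $\omega(s)\ge\frac14(\frac34)^{n-1}$. By \eqref{eq:low} and $\tau_\xi\le\tau$, we get $\E_\xi\omega(s)\gtrsim k(s)$. The second form of \eqref{eq:two} and a geometric sum give
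\[
I_1\gtrsim\int_{s\le1/2}\gamma\,\|\xi\|_\Sigma^{3-n}s^{-4}k(s)\,d\xi
\gtrsim\sum_{i\le-1}\ell_i^{-4}k(\ell_i)\int_{|\xi|\le\ell_i}\gamma\,\|\xi\|_\Sigma^{3-n}\,d\xi .
\]
The last integral is $\gtrsim\ell_i^{3-n}V(\ell_i)$. For $n\ge3$, this follows from $\|\xi\|_\Sigma\le|\xi|$ and \eqref{eq:vol}. For $n=2$, it follows from Cauchy--Schwarz, since \eqref{eq:F} and \eqref{eq:sing} give $\int_{|\xi|\le\ell_i}\gamma\|\xi\|_\Sigma^{-1}d\xi\lesssim V(\ell_i)/\ell_i$. Therefore
\begin{equation}\label{eq:I1}
I_1\gtrsim G:=\sum_{i\le-1}G_i .
\end{equation}
This sum is positive, and it is finite because $G_i\le\ell_i^{p-n-1}$.

\paragraph{Step 5: upper bound on $I_2$.} Fix $(X_1,\epsilon')$ and integrate first over $\xi\in N$. Let
\[
\varrho=\min_{l\in N^\perp}\|\beta-l\|_\Sigma=\max\{\beta^\top x:\ x\in N,\ x^\top\Sigma^{-1}x\le1\}\le\tau .
\]
If $l$ attains the minimum and $\beta'=\beta-l$, then $e=\beta'-X_1^\dagger(X_1\beta'+\epsilon')$. Hence
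\begin{equation}\label{eq:e}
|\Sigma e|\le\|e\|_\Sigma\lesssim(1+\varrho)\,\Gamma/T .
\end{equation}
Let $a_0\in N$ satisfy $a_0^\top\Sigma^{-1}x=\beta^\top x$ for all $x\in N$. Then $a_0^\top\Sigma^{-1}a_0=\beta^\top a_0=\varrho^2$, so $|a_0|\le\varrho$. The vector $a=a_0/(1+\bar\alpha\varrho^2)$ satisfies $a^\top\Omega x=\beta^\top x$ on $N$. Consequently
\begin{equation}\label{eq:a}
(\beta^\top\xi)\gamma=-\partial_a\gamma\ \text{ on }N,\qquad|a|\lesssim(1+\varrho)^{-1}.
\end{equation}
The function $\omega$ is Lipschitz with compact support, and almost everywhere
\begin{equation}\label{eq:omega}
|\omega(s)|+s|\omega'(s)|\lesssim T^{2n-2}\,\ind\{s\le\Gamma,\ Ms|y'|\le\Gamma\}.
\end{equation}

Split the integrand of $I_2$ using the cutoff $\chi(s)=\min(1,(\tau s-1)_+)$. The part weighted by $1-\chi$ is supported on $s\le2/\tau$. There we use $|\beta^\top\xi|\gamma\lesssim\gamma^{1/2}$ and the bound $|\xi^\top\Sigma e|\lesssim\tau s\,\Gamma/T$ from \eqref{eq:e}.

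The part weighted by $\chi$ is supported on $s\ge1/\tau$. There we integrate by parts on $N$ using \eqref{eq:a}, as in Stein's identity \cite{Ste81}. Since $s|\chi'|\le2$,
\[
\Big|\partial_a\Big(\chi\,\omega\,\frac{\xi^\top\Sigma e}{s^2}\Big)\Big|\lesssim\frac{|a|\,|\Sigma e|}{s^2}\big(|\omega|+s|\omega'|\big)\lesssim\frac{\Gamma}{Ts^2}\big(|\omega|+s|\omega'|\big).
\]
The factors $1+\varrho$ in \eqref{eq:e} and \eqref{eq:a} have cancelled. Combining the two parts with \eqref{eq:omega} and $T\le\Gamma$ gives
\[
|I_2|\lesssim\int\gamma^{1/2}\,\frac{\min(1,\tau s)}{s^2}\,\Gamma^{2n-2}\,\ind\{s\le\Gamma,\ Ms|y'|\le\Gamma\}\,d\mathfrak m .
\]

Now pass to the second form of \eqref{eq:two}. Bound $\ind\{s\le\Gamma\}$ by $(\Gamma/\max(1,s))^{n-1}$, and apply \eqref{eq:up} with $t=Ms\tau_\xi$. By \eqref{eq:tauxi},
\[
\|\xi\|_\Sigma^{1-n}\min\big(1,(Ms\tau_\xi)^{1-n}\big)\lesssim|\Pi\xi|^{1-n}k(s).
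\]
Applying \eqref{eq:sing} on each shell $\ell_{i-1}<s\le\ell_i$, we obtain
\begin{equation}\label{eq:I2}
|I_2|\lesssim\int\gamma^{1/2}|\Pi\xi|^{1-n}\,\frac{\min(1,\tau s)\,k(s)}{s^2\max(1,s)^{n-1}}\,d\xi\lesssim\sum_{i\in\mathbb Z}\min(1,2^i)\,G_i .
\end{equation}

\paragraph{Step 6: comparison across scales.} Let $i_0=\lfloor\log_4M\rfloor\ge1$. For $i\ge-2i_0$ we have
\[
G_i=(M\tau)^{1-n}\,\ell_i^{-2n}V(\ell_i).
\]
The ratio $V(\ell)/\ell^p$ is nonincreasing. Because $p\le2n$, the sequence $G_i$ is therefore nonincreasing for $i\ge-2i_0$. In particular, $G\ge i_0G_{-i_0}$.

Moreover $\lambda_1(\Omega)\ge1+|\beta|^2/2\ge\tau^2/2$. So one factor of $V(\ell)$ grows by at most $\sqrt2$ as $\ell$ increases beyond $1/\tau$. This gives $G_i\lesssim2^{i(p-1-2n)}G_0\le2^{-i}G_{-i_0}$ for $i\ge0$. Splitting \eqref{eq:I2} at $i=-i_0$,
\[
|I_2|\lesssim2^{-i_0}G+G_{-i_0}\sum_{i\ge-i_0}2^{-|i|}\lesssim\frac G{i_0}.
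\]
By \eqref{eq:I1}, $I_1>2|I_2|$ once $M$ exceeds a constant depending only on $n,p,\kappa$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
For $p>2n$, apply Theorem~\ref{thm:adm}. For $n+2\le p\le2n$, apply Theorem~\ref{thm:dom} with $\sigma_0=\inf\cS$. For $p=n+1$, the risk of $f_0$ is infinite, so the zero predictor dominates it.

The interpolator with weight $H$ is the Euclidean one for the features $H^{-1/2}x$. If $\Sigma\in\cC_\kappa$, their covariance lies in $\cC_{\kappa'}$ with $\kappa'=\kappa\lambda_1(H)/\lambda_p(H)$. This gives inadmissibility for $p\le2n$.

For $p>2n$, repeat Appendix~\ref{app:adm} in the new coordinates with $H^{1/2}\cA H^{1/2}$ in place of $\cA$. This set is open and its eigenvalues lie between two positive multiples of $b$, so only the constants change. In the original coordinates, the precision matrices are $A+(H^{-1/2}B)(H^{-1/2}B)^\top$ with $A\in\cA$. Their inverses lie in $\cC_\kappa$ by \eqref{eq:inclass}. \qed

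\section{Proofs omitted in Section~\ref{sec:role}}

\subsection{Proof of Proposition~\ref{prop:small}}
The case $p=n+1$ is as above. Let $p\ge n+2$, suppose that $f$ is never worse than $f_0$, and put $g=f-f_0$ and $r=y_0-f_0$. Take $\Sigma=I$, $\beta\sim N(0,I)$ and $\sigma\in\cS$, and write $K_0=XX^\top$. Under this mixture,
\[
\bar r:=\E[r\mid X,y,x_0]=x_0^\top X^\top\big((K_0+\sigma^2I)^{-1}-K_0^{-1}\big)y .
\]
By F2,
\[
\E\bar r^2=\sigma^4\,\E\tr\big(K_0^{-1}(K_0+\sigma^2I)^{-1}\big)\le\frac{\sigma^2n}{p-n-1}.
\]
The hypothesis gives $\E g^2\le2\E[g\bar r]$, with both sides finite. Hence $\E g^2\le4\E\bar r^2$. Let $\sigma\to0$ in $\cS$. The conditional density of $y$ converges to $\phi_{K_0}>0$, so Fatou's lemma gives $g=0$ almost everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:well}}
Take $\sigma=1$ and use the notation of Appendix~\ref{app:svd}. Constants depend only on $n,p,\kappa$. Put $\tau^2=1+\|\beta\|_\Sigma^2$, $q=\dim N=p-n+1\ge3$ and $L=5q$. Let $\varphi$ be a polynomial on $[0,1]$, extended by zero, such that
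\begin{equation}\label{eq:mom}
\int_0^1\varphi(t)\,t^{q-3+i}\,dt=\ind\{i=0\},\qquad0\le i<L .
\end{equation}
This is the usual construction of a higher-order kernel. It exists because the Gram matrix of the monomials is invertible. Define
\[
\bar y=(M^2+|y'|^2)^{1/2},\qquad a=\bar y^{-9/4},\qquad h=a^{1/L},\qquad\psi=a\,\varphi(s/h)\,\ind_{\mathcal E},
\]
where $\mathcal E=\{1\le T\le\|X_1\|\le2\}$ and $M$ is large enough that $h\le1/2$.

Fix $(X_1,\epsilon')$ in $\mathcal E$, and write $\xi=sv$ with $v$ a unit vector in $N$. After integrating out $\epsilon_n$, the integrand in \eqref{eq:diff} becomes
\begin{equation}\label{eq:wellint}
s^{-2}\Big\{2\psi\big(\|v\|_\Sigma^2+s^2b(v)\big)-\psi^2\big(1+s^2(\beta^\top v)^2\big)\|v\|_\Sigma^2\Big\},
\end{equation}
where $b(v)=(\beta^\top v)^2\|v\|_\Sigma^2-(\beta^\top v)\,v^\top\Sigma e$. On $\mathcal E$ we have $|e|\le|\beta|+|\epsilon'|$, so $|b(v)|\lesssim\tau^2+|\epsilon'|^2$.

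By \eqref{eq:law}, we must integrate \eqref{eq:wellint} against $j_v(s)\,s^{q-1}\,ds\,dv$, where
\[
j_v(s)=\det(X_1X_1^\top-s^2I)\,e^{-s^2v^\top\Sigma^{-1}v/2}.
\]
The function $s\mapsto j_v(s)(\|v\|_\Sigma^2+s^2b(v))$ is at least $1/\kappa$ at zero. Its $L$th derivative on $[0,1]$ is $\lesssim\tau^2+|\epsilon'|^2$ in absolute value. By \eqref{eq:mom}, only the constant term of its Taylor polynomial of degree $L-1$ contributes. The remainder carries the factor $h^L=a$. The $\psi^2$ term contributes at most a constant times $a^2h^{q-2}\tau^2$. So the integral is at least
\[
ah^{q-2}\big(c-Ca(\tau^2+|\epsilon'|^2)\big)
\]
for constants $c,C>0$. Here $ah^{q-2}=\bar y^{-\alpha}$ with $\alpha=\frac94\big(1+\frac{q-2}L\big)<2.7$.

On $\mathcal E$ we have $\det(X_1X_1^\top)\asymp1$. By the first form of \eqref{eq:two}, it remains to show that
\[
A_2=\E_{\mathsf P}\big[\bar y^{-\alpha-9/4}(\tau^2+|\epsilon'|^2)\big]\quad\text{is a small multiple of}\quad A_1=\E_{\mathsf P}\big[\bar y^{-\alpha}\ind_{\mathcal E}\big].
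\]
The event $\mathcal E\cap\{|\epsilon'|\le1\}$ has probability $\gtrsim1$, and on it $\bar y\lesssim M+\tau$. Thus $A_1\gtrsim(M+\tau)^{-\alpha}$.

Under $\mathsf P$, we have $y'=\tau Z$ with $Z\sim N(0,I_{n-1})$, and $\E[|\epsilon'|^2\mid Z]\le n+|Z|^2$. Also $\bar y\ge\max(M,\tau|Z|)$. Since $\alpha+9/4<5\le n-1$, the moment $\E[|Z|^{-\alpha-9/4}(1+|Z|^2)]$ is finite. Therefore
\[
A_2\lesssim\tau^2(M+\tau)^{-\alpha-9/4}\lesssim M^{-1/4}A_1 .
\]
For large $M$, the difference \eqref{eq:diff} is thus positive for all the stated $\Sigma$ and $\beta$. \qed

\end{document}
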